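# Generalizing Without Teacher Confidence: Optimal Rates for Conditional Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that has fitted its training labels is nearly certain of each of them, so its confidence tells a student little. What remains is its conditional distribution over the incorrect classes. We determine what this distribution is worth on unseen data. The starting point is that, with at least three classes, one can tell without the label which of two students with the same conditional distribution has the larger margins.

Our main result is a learner that combines two students and has excess risk $O(\sqrt{\delta d/n}+d/n)$ against every model in the student class. Here $d$ is the capacity of the class, $n$ is the sample size, and $\delta$ is that model's conditional mismatch with the teacher. The label noise is arbitrary, and the teacher may depend arbitrarily on the same sample. The rate is minimax optimal. Even at $\delta=0$, it falls back to $\sqrt{d/n}$ if the learner sees only the teacher's ranking and confidence, or must return a single student.

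We also price the missing confidence. For online accuracy it is worth asymptotically a factor of exactly two. For preserving every margin on unseen examples, it is worth the difference between $1/n$ and $1/\sqrt n$. For linear heads, a polynomial-time learner recovers the $1/n$ rate for any number of classes.

**Keywords:** knowledge distillation, dark knowledge, generalization, fast rates, task preservation.

## 1 Introduction

Distillation is commonly explained by the relative probabilities that a teacher gives to incorrect classes (Hinton et al., 2015). Experiments have both questioned this explanation (Furlanello et al., 2018) and supported it (Zhao et al., 2022). Yuan and Tao (2026) proved that a student can acquire this conditional distribution without lowering any correct-class margin, even when closer imitation of the whole teacher is impossible.

Their results concern training examples, whose labels are known. On a test example, the student does not even know which classes are the incorrect ones. There is also a reason to doubt that conditional knowledge can help. A prediction is right or wrong according to the correct class's score, and the conditional distribution omits exactly that score. Two students can match the teacher's conditional distribution everywhere while one is always right and the other always wrong.

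**The omission itself carries information.** Two such students can differ only in the score of the correct class. On a new input, the coordinate in which they differ therefore reveals the label. If they do not differ, there is nothing to decide.

We use this fact to answer the following question: *how much does conditional knowledge alone improve generalization, and what is lost by discarding the teacher's confidence?*

**For accuracy, conditional knowledge gives the same minimax rate as full imitation.** Our contributions are as follows.

**An optimal generalization bound.** Conditional matching improves the agnostic rate from $\sqrt{d/n}$ to $d/n$, with an optimal interpolation when the match is imperfect. The bound needs no noise condition, no bound on the teacher's complexity and no held-out data. The same learner keeps the usual label-only guarantee when the teacher is useless.

**The source of the gain.** Rankings do not give this improvement, and neither does any method that selects one student from the class. Online, we characterize all teacher signals that give it.

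**The price of missing confidence.** We determine this price for online accuracy, including the leading constant. We also determine it, up to logarithms, for margin preservation on unseen examples.

## 2 Related work

**Statistical theory of distillation.** With labels alone, the agnostic rate is $\sqrt{d/n}$ unless the best risk is small or the noise is restricted. Mathiasen et al. (2026) give the sharp binary bound. Lopez-Paz et al. (2016) proposed that teachers help by improving the exponent, and took this as a hypothesis. Gains have been proved for linear teachers (Phuong and Lampert, 2019), for teachers that approximate the Bayes probabilities (Menon et al., 2021; Dao et al., 2021; Xie et al., 2026), and over finite domains (Zhao and Zhu, 2023). These analyses use the teacher's probability of the observed label, and Dao et al. address its overfitting by cross-fitting. To our knowledge, no earlier work gives minimax rates for the conditional distribution alone.

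**Aggregation and abstention.** Our learner pairs an empirical minimizer with a second model, an idea due to Audibert (2007). The closest analysis is that of Bousquet and Zhivotovskiy (2021), who obtain fast rates by abstaining, at a cost below $1/2$, where two classifiers disagree. Neu and Zhivotovskiy (2020) treat the online case. Our learner cannot abstain and pays the ordinary loss. It uses conditional knowledge to resolve the disagreement. Our online proof follows the mixability approach of Vovk (1990).

**Reliable prediction.** Section 5.2 is related to selective prediction under arbitrary covariate shift (Goldwasser et al., 2020), whose lower-bound idea we adapt. It also uses the stable committees of Jiang et al. (2020). Section 5.3 builds on the span test of Li et al. (2008).

## 3 What the student sees and what it must achieve

**Margins and conditional distributions.** There are $K\ge3$ classes. For logits $z\in\mathbb R^K$ and a label $y$, the margins are $M_j(z,y)=z_y-z_j$ for $j\ne y$. The conditional distribution is $r^y(z)=\operatorname{softmax}(z_{\neg y})$. Write $z'\succeq_y z$ if every margin of $z'$ is at least the corresponding margin of $z$. This is the task-preserving order of Yuan and Tao.

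Let $\operatorname{osc}(w)=\max_jw_j-\min_jw_j$. We compare positive conditional distributions in Hilbert's projective metric,
$$D(r,q)=\operatorname{osc}(\log r-\log q).$$
Thus $D(r^y(z),r^y(z'))=\operatorname{osc}((z'-z)_{\neg y})$.

**Task losses.** A task loss is a function $\ell(z,y)\in\{0,1\}$ such that $z'\succeq_y z$ implies $\ell(z',y)\le\ell(z,y)$. The main example is classification error, $\mathbf 1[\operatorname{top}(z)\ne y]$, where $\operatorname{top}$ is the argmax with ties going to the smallest index. Top-$k$ error is another example, as is failure to clear a separate acceptance threshold against each competitor.

**Data and teacher.** A student class $\mathcal F$ consists of maps $f:\mathcal X\to\mathbb R^K$. The examples $(x_i,y_i)_{i\le n}$ are i.i.d. from an arbitrary distribution $P$. We write $P_n$ for the empirical distribution, and $R$ and $R_n$ for population and empirical risk. We make the usual measurability assumptions.

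The teacher supplies a positive distribution $q_i$ on the classes other than $y_i$. The vectors $q_1,\dots,q_n$ may depend on the whole sample in any way.

**Conditional mismatch.** We count a conditional error only when it is large enough to matter for the task. Set $\chi(z,y,q)=1$ if some $\zeta\in\mathbb R^K$ satisfies
$$\operatorname{osc}(\zeta-z)\le 2D(r^y(z),q)\quad\text{and}\quad\ell(\zeta,y)\ne\ell(z,y),$$
and set $\chi(z,y,q)=0$ otherwise. Define
$$\delta(f)=\frac1n\sum_{i=1}^n\chi(f(x_i),y_i,q_i).$$
An exact conditional match is never counted, even on a misclassified example. For classification error, an example is counted only if $D(r^y(z),q)\ge\frac12|\min_jM_j(z,y)|$.

## 4 Without the teacher's confidence, how fast can a student learn?

### 4.1 The better student can be recognized without the label

Let $\operatorname{med}(w)$ be the $\lceil K/2\rceil$-th largest coordinate of $w$. For logits $z,z'$ with difference $w=z'-z$, define
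$$z\vee z'=\begin{cases}z',&\max w+\min w>2\operatorname{med}(w),\\ z,&\text{otherwise.}\end{cases}\tag{1}$$
This rule uses neither the label nor the teacher.

**Proposition 1 (Label-free selection).** *For every $z,z',y$, either $z\vee z'$ dominates both $z$ and $z'$ in the order $\succeq_y$, or $\operatorname{osc}(z'-z)\le2D(r^y(z),r^y(z'))$. In particular, it dominates both whenever $r^y(z)=r^y(z')$. For every task loss and every $q$,*
$$\ell(z\vee z',y)\le\min\{\ell(z,y),\ell(z',y)\}+\chi(z,y,q)+\chi(z',y,q).\tag{2}$$

**A three-class example.** Let $z=(3,2,0)$, $z'=(1,2,0)$ and $z''=(3,4,0)$. The vectors $z$ and $z'$ have the same conditional distribution only if $y=1$, and the rule selects $z$. The vectors $z$ and $z''$ have the same conditional distribution only if $y=2$, and the rule selects $z''$. Both selections are correct. Since $z'$ and $z''$ rank the classes identically, rankings could not distinguish these two cases.

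### 4.2 Two students attain the fast rate

Let $\mathcal J=\{f\vee g:f,g\in\mathcal F\}$, with the rule applied pointwise. This class contains $\mathcal F$. Let $\Pi(m)$ be the largest number of loss vectors that $\mathcal J$ induces on $m$ labelled examples. For $\alpha\in(0,1)$, put
$$\varepsilon=\frac{8\,[\,2\log\Pi(2n)+\log(8/\alpha)\,]}{n}.$$
A class of $N$ students has $\Pi(2n)\le N^2$. For classification with ReLU networks of $W$ parameters and $L$ layers, $\log\Pi(2n)=O(WL\log(nW))$ (Appendix B.3).

Let $\Delta_n(h,h')$ be the fraction of training examples on which $h$ and $h'$ have different losses, and define
$$U(h,h')=R_n(h)-R_n(h')+\sqrt{\varepsilon\Delta_n(h,h')}+\varepsilon.$$
With high probability, this is an upper bound on $R(h)-R(h')$. The learner has two stages.

1. Choose $h_0\in\mathcal F$ minimizing $R_n(f)+2\sqrt{\varepsilon\,\delta(f)}$.
2. While $\min_{h\in\mathcal J}U(h,h_k)<0$, let $h_{k+1}$ be a minimizer. Return the last iterate $\hat h$.

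Each objective takes finitely many values, so the minima exist. Each replacement lowers $R_n$, so there are at most $n$ replacements. The output consists of at most two students.

**Theorem 1 (Generalization from conditional knowledge).** *Fix any class $\mathcal F$, task loss and distribution $P$. With probability at least $1-\alpha$, simultaneously for all teacher outputs $q_1,\dots,q_n$ and all $f\in\mathcal F$,*
$$\boxed{R(\hat h)\le R(f)+4\sqrt{\varepsilon\,\min\{\delta(f),\,R_n(f)\}}+6\varepsilon.}\tag{3}$$

With $R_n(f)$ in place of the minimum, (3) has the form of the classical label-only bound. The theorem allows a model's label error to be replaced by its conditional mismatch. The mismatch enters only through $\sqrt{\varepsilon\delta}$, so an imperfect teacher causes no persistent bias.

The reason is that two models are hard to compare only when their losses often differ. If both match the teacher, selection between them is correct on all those examples. This gain is linear in the disagreement, while the estimation error grows only as its square root.

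**A teacher that has memorized its labels.** Suppose the teacher's training logits are $f^*(x_i)+\lambda_ie_{y_i}$, where $f^*\in\mathcal F$ and the boosts $\lambda_i$ are arbitrary. As the boosts grow, the full imitation loss tends to ordinary cross-entropy. But $\delta(f^*)=0$, so $R(\hat h)\le R(f^*)+6\varepsilon$. The same bound holds against every model that shares the teacher's conditional distributions, including models more accurate than $f^*$.

**A bound in terms of conditional KL.** The objective used in practice is
$$L_{\rm cond}(f)=\frac1n\sum_i\operatorname{KL}\bigl(q_i\,\Vert\, r^{y_i}(f(x_i))\bigr).$$
For $p=\operatorname{softmax}(z)$ and $a=\operatorname{top}(z)$, define
$$\kappa(z)=\min_{b\ne a}\frac{(p_a-p_b)(1-p_a-p_b)}{(1-p_a)(1-p_b)}.$$
As $p_a\to1$ with $r^a(z)$ fixed, $\kappa(z)$ tends to the conditional mass outside the runner-up class.

**Corollary 1 (Conditional KL suffices).** *For classification error, run the learner with the selection rule and mismatch of Appendix A.2, and define $\Pi$ using that rule. With probability at least $1-\alpha$, for all teacher outputs, all $f\in\mathcal F$ and all $\gamma>0$,*
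$$R(\hat h)\le R(f)+4\sqrt{\varepsilon\Bigl(\frac{2L_{\rm cond}(f)}{\gamma^2}+P_n[\kappa(f(x))<\gamma]\Bigr)}+6\varepsilon.$$

### 4.3 Which ingredients are necessary?

**Theorem 2 (Three lower bounds).** *Consider classification error. For every $K\ge3$ and $d\ge1$, there is a class of $2^d$ students with the following property. For every $n\ge d$ and every learner of a type listed below, there are a distribution, a teacher and an $f\in\mathcal F$ for which the stated bound holds with probability at least $1/7$.*

*(i) The learner is unrestricted and sees the teacher's full probabilities. For any given $\beta\in[0,1]$, we have $\mathbb E\,\delta(f)\le\beta$ and*
$$R(\hat h)-R(f)\ge\tfrac1{48}\bigl(\sqrt{\beta d/n}+d/n\bigr).$$

*(ii) The learner sees only the labelled examples, the teacher's correct-class probability and its ranking of all classes. We have $\delta(f)=0$ and $R(\hat h)-R(f)\ge\frac1{24}\sqrt{d/n}$.*

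*(iii) The learner sees the teacher's full probabilities but must return a member of $\mathcal F$. We have $\delta(f)=0$ and $R(\hat h)-R(f)\ge\frac1{24}\sqrt{d/n}$.*

Part (i) shows that Theorem 1 is minimax optimal over finite classes, up to constants. In that construction, $f$ matches the teacher's *entire* prediction outside a set of mass $\beta$. Matching the confidence as well therefore cannot improve the rate.

Part (ii) shows that the gain comes from the numerical values of the incorrect-class probabilities. Part (iii) applies to every training objective, including standard, decoupled and task-preserving distillation, when the trained model is confined to the comparison class. In this sense two students are necessary and sufficient.

## 5 What is the missing confidence worth?

### 5.1 For accuracy, a factor of two

Online prediction allows a comparison at the level of constants. A *signal* is any function $\psi(z,y)$. An unknown $f^*\in\mathcal F$ and an arbitrary labelled sequence are fixed in advance. In round $t$, the learner sees $x_t$, predicts a possibly random class, and then receives $y_t$ and $\psi(f^*(x_t),y_t)$. Its regret is its expected number of errors minus the number made by $f^*$.

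Let $V_\psi(N,T)$ be the minimax regret on sequences of length at most $T$, maximized over classes of at most $N$ students. Call $\psi$ *separating* if, whenever $a=\operatorname{top}(z)$ and $b=\operatorname{top}(z')$ differ,
$$\psi(z,a)\ne\psi(z',a)\quad\text{or}\quad\psi(z,b)\ne\psi(z',b).$$

**Theorem 3 (Useful signals and the value of confidence).** *Let $N\ge2$.*

*(i) If $\psi$ is separating, then $V_\psi(N,T)\le\log_2N$ for all $T$. Otherwise, $V_\psi(N,T)\ge\frac14\sqrt{T\lfloor\log_2N\rfloor}$ for all $T\ge\log_2N$.*

*(ii) For the full signal $\operatorname{softmax}(z)$ and the conditional signal $r^y(z)$,*
$$\tfrac12\lfloor\log_2N\rfloor\le\sup_TV_{\rm full}(N,T)\le\tfrac12\log_2N,$$
$$\log_2N-\log_2\log_2N-3\le\sup_TV_{\rm cond}(N,T)\le\log_2N.$$

Labels alone give regret $O(\sqrt{T\log N})$. Hence every signal either gives bounded regret or leaves the worst-case rate unchanged. The conditional distribution is of the first kind. The ranking of the incorrect classes is of the second kind, as $z$ and $z'$ in Section 4.1 show. The bounds for the full signal are the classical randomized halving bounds (see Cesa-Bianchi and Lugosi, 2006).

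### 5.2 For every margin at once, a square root

Yuan and Tao ask for more than accuracy: they require an exact conditional match with no margin reduced. Say that $h$ *preserves* $f$ at $(x,y)$ if
$$r^y(h(x))=r^y(f(x))\quad\text{and}\quad h(x)\succeq_yf(x).$$
Let $\operatorname{Fail}(h,f)$ be the probability under $P$ that this does not hold. It bounds $R(h)-R(f)$ for all task losses simultaneously. Let $\mathcal V$ be the set of $f\in\mathcal F$ that match every $q_i$ exactly.

**Theorem 4 (Task preservation on unseen examples).**

*(i) If $|\mathcal F|=N\ge2$, there is a learner such that, with probability at least $1-\alpha$, for all teacher outputs and all $f\in\mathcal V$,*
$$\operatorname{Fail}(\hat h,f)\le46\sqrt{\frac{\log N}{n}}+\frac{16\log(N/\alpha)}{n}.$$

*(ii) For $n\ge d\ge1$, there are a distribution and a class with $\log N\le d\log(3\sqrt{n/d})$ with the following property. Every learner that receives the labels and the conditional distributions of $f$ has $\mathbb E\operatorname{Fail}(\hat h,f)\ge\frac1{12}\sqrt{d/n}$ for some $f\in\mathcal F$.*

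If the full probabilities of $f$ are observed, any consistent student has $\operatorname{Fail}\le\log(N/\alpha)/n$ with probability $1-\alpha$, by a union bound. Discarding confidence therefore changes the exponent for margin preservation, although it does not change the exponent for any single task loss.

### 5.3 Linear heads preserve every margin at the fast rate

Let $\mathcal F=\{x\mapsto A\phi(x):A\in\mathbb R^{K\times d}\}$ for a fixed feature map $\phi$. Here we allow the learner to raise one logit to $+\infty$. This is the limit of the predictions $(1-\eta,\eta q)$ as $\eta\downarrow0$, studied by Yuan and Tao.

**Theorem 5 (Efficient transfer for any number of classes).** *There are a polynomial-time learner and a set $B\subseteq\mathcal X\times[K]$, depending only on the labelled sample, such that*
$$\mathbb E\,P(B)\le\frac{2d}{n+1}$$
*and, for all teacher outputs, $\hat h$ preserves every $f\in\mathcal V$ at every $(x,y)\notin B$.*

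The head has $Kd$ parameters, but the bound does not depend on $K$. Its classification error is at most $\inf_{f\in\mathcal V}R(f)+P(B)$ under arbitrary label noise.

## 6 Conclusion

The teacher's probabilities on incorrect classes suffice for the optimal generalization rate, even when the teacher has seen the training labels. The ambiguity they leave lies along the correct class, and a pair of students can exploit it. The teacher's confidence saves a factor of two in online regret, and improves the exponent when every margin must be preserved.

The general learners above are statistical constructions, and we prove computational efficiency only for linear heads. Section 5 assumes exact conditional matches. The lower bounds are worst-case over classes, and logarithmic gaps remain for infinite classes and in Theorem 4.

## A Proofs supporting label-free selection

### A.1 Proof of Proposition 1

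Let $w=z'-z$, and let $I$ be the smallest interval containing $\{w_j:j\ne y\}$. Its length is $D_0=D(r^y(z),r^y(z'))$. Since $K\ge3$, at least two coordinates of $w$ lie weakly on each side of the median. Hence $\operatorname{med}(w)\in I$.

Suppose $\operatorname{osc}(w)>2D_0$. Then $w_y$ lies at distance greater than $D_0$ from $I$. If it lies above $I$, then
$$\max w-\operatorname{med}(w)>D_0\ge\operatorname{med}(w)-\min w.$$
The rule selects $z'$, and $M_j(z',y)-M_j(z,y)=w_y-w_j>0$ for every $j\ne y$. If $w_y$ lies below $I$, the symmetric inequalities show that the rule selects $z$, which has the larger margins. This proves the dichotomy. When $D_0=0$, its second alternative means that $z$ and $z'$ have equal margins, so domination holds in both alternatives.

Inequality (2) is immediate in the first alternative. In the second, the triangle inequality gives
$$\operatorname{osc}(w)\le2D(r^y(z),q)+2D(r^y(z'),q).$$
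Some $\zeta$ on the segment from $z$ to $z'$ therefore satisfies both $\operatorname{osc}(\zeta-z)\le2D(r^y(z),q)$ and $\operatorname{osc}(\zeta-z')\le2D(r^y(z'),q)$. If both values of $\chi$ vanish, then $\ell(z,y)=\ell(\zeta,y)=\ell(z',y)$, and (2) holds. Otherwise its right side is at least one. ∎

### A.2 A selection rule for conditional KL

Let $a=\operatorname{top}(z)$, $b=\operatorname{top}(z')$ and $T_j=\operatorname{TV}(r^j(z),r^j(z'))$. Select $z$ if $T_a\le T_b$, and $z'$ otherwise. Set $\chi(z,y,q)=1$ exactly when $r^y(z)\ne q$ and $2\operatorname{KL}(q\Vert r^y(z))\ge\kappa(z)^2$. We prove (2) for classification error with these definitions.

It suffices to consider the case where $a\ne b$, $y\in\{a,b\}$ and the wrong vector is selected. Then $2T_y\ge T_a+T_b$.

Let $S=[K]\setminus\{a,b\}$ and $p=\operatorname{softmax}(z)$. The conditional masses of $S$ satisfy
$$r^a(z)(S)-r^b(z)(S)=\frac{(p_a-p_b)(1-p_a-p_b)}{(1-p_a)(1-p_b)}\ge\kappa(z).$$
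Similarly, $r^b(z')(S)-r^a(z')(S)\ge\kappa(z')$. Adding the two gives $T_a+T_b\ge\kappa(z)+\kappa(z')$.

Also $T_a+T_b>0$. Otherwise $z'-z$ would be constant on the overlapping sets $[K]\setminus\{a\}$ and $[K]\setminus\{b\}$, hence constant, which would force $a=b$.

Put $\tau=\operatorname{TV}(q,r^y(z))$ and $\tau'=\operatorname{TV}(q,r^y(z'))$. Since $\tau+\tau'\ge T_y$, we have $\tau+\tau'>0$ and $2\tau+2\tau'\ge\kappa(z)+\kappa(z')$. It follows that one of the two vectors, say $z$, has both $\tau>0$ and $2\tau\ge\kappa(z)$. Pinsker's inequality gives $2\operatorname{KL}(q\Vert r^y(z))\ge4\tau^2\ge\kappa(z)^2$. Thus $\chi(z,y,q)=1$, which proves (2). ∎

## B Proofs supporting the optimal rate

### B.1 One event serves every teacher

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $S$, put $b^2=4[\log S(2n)+\log(8/\alpha)]/n$. With probability at least $1-\alpha$, every set $E$ in the class satisfies
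$$PE-P_nE\le b\sqrt{PE},\qquad P_nE-PE\le b\sqrt{P_nE}.$$
The first inequality implies $\sqrt{PE}\le\sqrt{P_nE}+b$, and hence $PE-P_nE\le b\sqrt{P_nE}+b^2$.

Following Dasgupta et al. (2007), apply these inequalities to the sets $E_{h,h'}$ on which $h$ has loss one and $h'$ has loss zero, for $h,h'\in\mathcal J$. Their growth function is at most $\Pi^2$, so we may take $b^2=\varepsilon/2$. We have
$$R(h)-R(h')=PE_{h,h'}-PE_{h',h},\qquad\Delta_n(h,h')=P_nE_{h,h'}+P_nE_{h',h}.$$
Using $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$, we obtain
$$R(h)-R(h')\le U(h,h')\qquad\text{for all }h,h'\in\mathcal J.\tag{4}$$
This event does not involve the teacher. The rest of the argument is deterministic.

### B.2 Proof of Theorem 1 and Corollary 1

Assume (4), and fix the teacher outputs and $f\in\mathcal F$. Each replacement lowers the population risk, and the first one minimizes $U(\cdot,h_0)$. Therefore
$$R(\hat h)\le R(h_0)+\min\{0,\,U(h_0\vee f,h_0)\}.\tag{5}$$

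Write $a=R_n(h_0)-R_n(f)$, $\Delta=\Delta_n(h_0,f)$ and $s=\delta(h_0)+\delta(f)$. The choice of $h_0$ and inequality (4) give
$$a\le2\sqrt{\varepsilon\delta(f)}-2\sqrt{\varepsilon\delta(h_0)},\qquad R(h_0)-R(f)\le a+\sqrt{\varepsilon\Delta}+\varepsilon.\tag{6}$$

**Small disagreement.** If $\Delta\le4s$, then $\sqrt{\varepsilon\Delta}\le2\sqrt{\varepsilon\delta(h_0)}+2\sqrt{\varepsilon\delta(f)}$. By (5) and (6),
$$R(\hat h)-R(f)\le4\sqrt{\varepsilon\delta(f)}+\varepsilon.$$

**Large disagreement.** Suppose $\Delta>4s$. The fraction of examples on which $h_0$ has loss one and $f$ has loss zero is $(\Delta+a)/2$. Averaging (2) over the sample gives
$$R_n(h_0\vee f)-R_n(h_0)\le-\frac{\Delta+a}{2}+s.$$
The rule always returns one of its arguments, so $\Delta_n(h_0\vee f,h_0)\le\Delta$. By (5) and (6),
$$R(\hat h)-R(f)\le\frac a2-\frac\Delta2+s+2\sqrt{\varepsilon\Delta}+2\varepsilon\le\frac a2+\Bigl(2\sqrt{\varepsilon\Delta}-\frac\Delta4\Bigr)+2\varepsilon.$$
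The bracket is at most $4\varepsilon$, so the total is at most $\sqrt{\varepsilon\delta(f)}+6\varepsilon$.

**The label-only guarantee.** Put $\hat\Delta=\Delta_n(\hat h,f)$. At termination $U(f,\hat h)\ge0$, so $R_n(\hat h)-R_n(f)\le\sqrt{\varepsilon\hat\Delta}+\varepsilon$. Hence
$$\hat\Delta\le R_n(\hat h)+R_n(f)\le2R_n(f)+\tfrac12\hat\Delta+\tfrac32\varepsilon,$$
which gives $\hat\Delta\le4R_n(f)+3\varepsilon$. By (4),
$$R(\hat h)-R(f)\le2\sqrt{\varepsilon\hat\Delta}+2\varepsilon\le4\sqrt{\varepsilon R_n(f)}+6\varepsilon.$$
This completes the proof of Theorem 1.

The argument used only (2) and the fact that the rule returns one of its arguments. It therefore applies to the rule of Appendix A.2. For that rule, Markov's inequality gives $\delta(f)\le2L_{\rm cond}(f)/\gamma^2+P_n[\kappa(f(x))<\gamma]$. Corollary 1 follows. ∎

### B.3 The capacity of ReLU pairs

We use the layerwise counting argument of Bartlett et al. (2019). By Warren's bound, $M\ge v$ polynomials of degree at most $L$ in $v$ variables have at most $(8eLM/v)^v$ sign vectors in $\{-,0,+\}^M$ (Goldberg and Jerrum, 1995).

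Fix $2n$ examples and a feedforward architecture in which every unit has a parameter. It has at most $W$ units, and a pair $(f,g)$ has $2W$ parameters. Once the signs in earlier layers are fixed, the preactivations of the next layer are polynomials of degree at most $L$ in these parameters.

At the output, put $w=g-f$. The classification loss of $f\vee g$ is determined by the signs of $f_j-f_k$, $g_j-g_k$ and $w_j+w_k-2w_l$ over all $j,k,l$. Each of the $L$ stages thus involves at most $6nW^3$ polynomials. Multiplying the counts gives $\log\Pi(2n)\le2WL\log(24eLnW^2)$.

### B.4 Proof of Theorem 2

**A testing bound.** We use Assouad's argument. Let $\sigma$ be uniform on $\{\pm1\}^d$, let $d/n\le\beta\le1$, and put $\eta=\frac13\sqrt{d/(\beta n)}$. Each of $n$ observations is blank with probability $1-\beta$. Otherwise it shows a uniform index $i$ and a sign that equals $\sigma_i$ with probability $(1+\eta)/2$.

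Flipping one coordinate of $\sigma$ changes the law of the sample by a KL divergence of
$$\frac{n\beta}{d}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\beta\eta^2}{d}=\frac13.$$
The total variation is thus below $1/2$, so any estimator errs on each coordinate with probability at least $1/4$. Its fraction $H$ of wrong coordinates has $\mathbb EH\ge1/4$. Since $H\le1$,
$$\Pr(H\ge1/8)\ge1/7.\tag{7}$$
The same bound then holds for some fixed $\sigma$.

**The class.** The inputs are a point $x_0$ and the pairs $(i,s)\in[d]\times\{\pm1\}$. Put
$$f_\sigma(i,s)=(2+s\sigma_i,\,2,\,0,\dots,0),\qquad f_\sigma(x_0)=(3,2,0,\dots,0).$$
Thus $f_\sigma$ predicts class 1 at $(i,s)$ if $s=\sigma_i$, and class 2 otherwise. The comparator is always $f_\sigma$. In parts (i) and (ii), a classifier defines the estimate $\hat\sigma_i=1$ exactly when it predicts class 1 at $(i,+1)$.

**Part (i).** First suppose $\beta\ge d/n$. Give each input $(i,+1)$ mass $\beta/d$. Its label is 1 with probability $(1+\eta\sigma_i)/2$, and 2 otherwise. Put the remaining mass on $x_0$ with label 1. Let the teacher's logits always be $(3,2,0,\dots,0)$.

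Then $\mathbb E\,\delta(f_\sigma)\le\beta$, and the data are those of the testing problem. The excess risk is at least $\beta\eta H$. On the event in (7), it is at least $\frac1{24}\sqrt{\beta d/n}\ge\frac1{48}(\sqrt{\beta d/n}+d/n)$.

If $\beta<d/n$, give each $(i,+1)$ mass $1/(2n)$ and give $x_0$ the rest. Let $f_\sigma$ be the teacher, and let its predictions be the labels. Each index is unseen with probability at least $1/2$, so $\mathbb EH\ge1/4$ and (7) holds again. The excess risk is at least $dH/(2n)$. On the event in (7) this is at least $d/(16n)$, which suffices.

**Part (ii).** Use the first distribution above with $\beta=1$. Let the teacher give probability $0.9$ to the observed label, and divide the rest according to the conditional distribution of $f_\sigma$. Then $\delta(f_\sigma)=0$.

The teacher ranks the observed label first, the other class in $\{1,2\}$ second, and all remaining classes equally. Its ranking and confidence therefore add nothing to the labels. The excess risk is at least $\eta H$, and (7) gives the claim.

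**Part (iii).** This construction is in the spirit of Ben-David and Urner (2014). Let every label be 1, and give $(i,s)$ mass $(1+\eta s\sigma_i)/(2d)$, with $\beta=1$. Use the teacher of part (ii), whose output is now constant. The data are again those of the testing problem. If the learner returns $f_{\hat\sigma}$, its excess risk is exactly $\eta H$, and (7) applies. ∎

## C Proofs supporting the online comparison

### C.1 Separating signals

Give each student initial weight one. After each round, set the weight of a student to zero if its signal differs from the observed signal. Then double the weight of each remaining student that predicted correctly. The weight of $f^*$ is never set to zero.

In the current round, let $\mu$ be the normalized weights, and let $C_a$ be the set of students that predict $a$. For each label $a$, partition the students by the value of $\psi(f(x),a)$. Let $S_a$ be a cell that maximizes $\mu(S)+\mu(S\cap C_a)$, and put
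$$c_a=\mu(S_a\cap C_a),\qquad G_a=\mu(S_a)+c_a.$$
If the label is $a$, the total weight is multiplied by at most $G_a$. We claim that
$$\prod_{a:\,G_a>1}G_a\le2.\tag{8}$$

For $a\ne b$, the students in $S_a\cap S_b$ have equal signals at both labels. By separation, this set cannot meet both $C_a$ and $C_b$. Hence either $S_a\cap C_a$ is disjoint from $S_b$, or $S_b\cap C_b$ is disjoint from $S_a$.

Number the labels with $G_a>1$ as $1,\dots,m$, so that $c_1\ge\dots\ge c_m$. For $a<b$, the first alternative would give $G_b\le1-c_a+c_b\le1$. The second alternative therefore holds for all $a<b\le m$.

Put $Q_a=\sum_{b=a}^mc_b$, with $Q_{m+1}=0$. The sets $C_b$ are disjoint, so $G_a\le1+c_a-Q_{a+1}$. Consequently,
$$G_a(1+Q_{a+1})\le1+c_a+Q_{a+1}(c_a-Q_{a+1})\le1+Q_a.$$
The product in (8) telescopes to at most $1+Q_1\le2$, which proves the claim.

By (8), the learner can choose prediction probabilities $\pi$ with $2^{\pi_a}\ge G_a$ for every $a$. Let $Z$ be its expected number of correct predictions, and let $Z^*$ be the number for $f^*$. The final total weight is at least $2^{Z^*}$ and at most $N2^Z$. Hence the regret $Z^*-Z$ is at most $\log_2N$.

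The conditional signal is separating. Indeed, agreement at two distinct labels forces $z'-z$ to be constant, as in Appendix A.2.

### C.2 Signals that do not separate

Let $z,z'$ violate separation, with top classes $a\ne b$. Take $d=\lfloor\log_2N\rfloor$ inputs and the class of all maps from them to $\{z,z'\}$. Present each input $k=\lfloor T/d\rfloor$ times, with independent uniform labels in $\{a,b\}$.

The feedback does not depend on $f^*$, so for each sequence we may take $f^*$ to be the best student on that sequence. The learner is correct at most $dk/2$ times in expectation. By Khintchine's inequality, the best student is correct at least $dk/2+d\sqrt{k/8}$ times in expectation. Since $k\ge T/(2d)$, some sequence has regret at least $\sqrt{Td}/4$. This completes part (i) of Theorem 3.

### C.3 The full signal

Let $\nu_a$ be the fraction of consistent students that predict $a$. Predict $a$ with probability at least $[1+\frac12\log_2\nu_a]_+$. This is possible because, by concavity, $k$ positive terms sum to at most $k(1-\frac12\log_2k)\le1$.

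If $f^*$ predicts $a$, the learner disagrees with it with probability at most $-\frac12\log_2\nu_a$. At most a fraction $\nu_a$ of the consistent students survive the round. Summing over rounds bounds the regret by $\frac12\log_2N$.

For the lower bound, present $\lfloor\log_2N\rfloor$ distinct inputs. Let $f^*$ predict an independent uniform class in $\{1,2\}$ on each, and use these predictions as labels.

### C.4 The conditional lower bound

On the inputs $x\in[N]$, take the students $f_i(x)=e_1+2e_2\mathbf 1[x=i]$ for $i\in[N]$. Suppose a learner has regret at most $V$ on all sequences of length at most $N(\lceil\log_2N\rceil+1)$. We may assume $0\le V\le\log_2N$. Put $m=\lceil V\rceil+1$.

We build a sequence in blocks $x=1,\dots,N-1$. The prefix before block $x$ uses only inputs smaller than $x$. On this prefix, all $f_i$ with $i\ge x$ predict class 1 and produce the same feedback. We maintain that the regret against them is at least $(x-1)2^{-m}$.

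Consider extending the prefix by $m$ copies of the example $(x,2)$. The conditional signal omits coordinate 2, so the feedback is still the same for all $i\ge x$. Let $\pi_k$ be the probability that the learner predicts class 2 on the $k$-th copy, and put $Z_k=\sum_{l\le k}\pi_l$.

The student $f_x$ is correct on all $m$ copies. The regret bound against it gives $m-Z_m\le V$, so $Z_m\ge1$. Hence some $k\le m$ satisfies $\pi_k-Z_{k-1}\ge2^{-m}$. Otherwise we would have $Z_k<2Z_{k-1}+2^{-m}$ for all $k$, which gives $Z_m<1$.

For this $k$, let block $x$ consist of $k-1$ copies of $(x,2)$ followed by $(x,1)$. The students $f_i$ with $i>x$ are correct once in the block. The learner is correct at most $Z_{k-1}+1-\pi_k$ times in expectation. The regret thus grows by at least $2^{-m}$, as required.

After all blocks, the regret against $f_N$ gives $V\ge(N-1)2^{-m}\ge N2^{-V-3}$. Therefore $2^V\ge N/(8\log_2N)$. This completes the proof of Theorem 3. ∎

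## D Proofs supporting preservation on unseen examples

### D.1 Proof of Theorem 4(i)

We use the following case of Theorem 1 of Jiang et al. (2020). Suppose each of $n$ voters has a weak order on a finite set of candidates. For every integer $k\ge1$, there is a committee of at most $k$ candidates such that each candidate is strictly preferred to all committee members by fewer than $32n/k$ voters.

Assume $\mathcal V$ is nonempty. Take its members as candidates and the training examples as voters. At $x_i$, the members of $\mathcal V$ differ only by constant shifts and multiples of $e_{y_i}$. Hence $\succeq_{y_i}$ is a weak order on them.

Let $g_1,\dots,g_k$ be such a committee, padded with members of $\mathcal V$ if necessary. Return $\hat h=(\cdots(g_1\vee g_2)\cdots)\vee g_k$. By Proposition 1, $\hat h$ selects a best committee member on every training example. It therefore preserves each $f\in\mathcal V$ on all but a fraction $32/k$ of the sample.

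There are at most $N^{k+1}$ failure events, indexed by $(f,g_1,\dots,g_k)\in\mathcal F^{k+1}$. The Chernoff bound gives $\Pr(P_nE\le PE/2)\le e^{-nPE/8}$ for each event $E$. With probability at least $1-\alpha$, all of them therefore satisfy $PE\le2P_nE+8\log(N^{k+1}/\alpha)/n$. Thus
$$\operatorname{Fail}(\hat h,f)\le\frac{64}{k}+\frac{8[(k+1)\log N+\log(1/\alpha)]}{n}.$$
Taking $k=\lceil\sqrt{8n/\log N}\rceil$ proves the bound. ∎

### D.2 Proof of Theorem 4(ii)

Let $k=\lceil2\sqrt{n/d}\rceil$, so that $2\le k\le3\sqrt{n/d}$. The input is uniform on $[d]\times[k]$. Independently, the label is 2 with probability $1/k$ and 1 otherwise. For $\sigma\in[k]^d$, put $f_\sigma(i,s)=e_1\mathbf 1[\sigma_i=s]$. Draw $\sigma$ uniformly.

Fix an input $(i,s)$. Let $E$ be the event that $\hat h(i,s)_1-\hat h(i,s)_3\ge1$.

- If $\sigma_i=s$ and $E$ fails, a margin is lost at label 1. This example has mass $(k-1)/(dk^2)$.
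- If $\sigma_i\ne s$ and $E$ holds, the conditional distribution is wrong at label 2. This example has mass $1/(dk^2)$.

The input therefore contributes at least
$$\frac1{dk^3}\sum_{s'\ne s}\bigl[\Pr(E^c\mid\sigma_i=s)+\Pr(E\mid\sigma_i=s')\bigr]$$
to the expected failure probability.

Couple the cases $\sigma_i=s$ and $\sigma_i=s'$ by using the same sample and the same other coordinates of $\sigma$. The observations coincide unless $(i,s)$ or $(i,s')$ appears with label 2. This has probability at most $2n/(dk^2)\le1/2$, so each bracket is at least $1/2$. Summing over the $dk$ inputs gives
$$\mathbb E\operatorname{Fail}(\hat h,f_\sigma)\ge\frac{k-1}{2k^2}\ge\frac1{4k}\ge\frac1{12}\sqrt{d/n}.$$
Some fixed $\sigma$ attains this bound. ∎

### D.3 Proof of Theorem 5

Let $\mathcal L_y=\{v\in\mathbf 1^\perp:v_y=0\}$. These $K$ subspaces are distinct hyperplanes of $\mathbf 1^\perp$. We have $r^y(z)=r^y(z')$ exactly when $z-z'\perp\mathcal L_y$. Writing $v\otimes\phi=v\phi^\top$, define
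$$\mathcal E=\sum_{i=1}^n\mathcal L_{y_i}\otimes\phi(x_i),\qquad\mathcal E_x=\{v\in\mathbf 1^\perp:v\otimes\phi(x)\in\mathcal E\},$$
and let $B=\{(x,y):\mathcal L_y\not\subseteq\mathcal E_x\}$.

**The learner.** Find any $f_0\in\mathcal V$ by solving the linear equations given by the teacher's log-ratios. If there is none, the preservation claim is vacuous. At $x$, output $f_0(x)$, with one exception: if $\mathcal E_x=\mathcal L_j$ for some $j$, raise coordinate $j$ to $+\infty$. All steps use only Gaussian elimination.

**Preservation.** The head matrices of any $f\in\mathcal V$ and of $f_0$ differ by a matrix orthogonal to $\mathcal E$. Hence $f(x)-f_0(x)\perp\mathcal E_x$. For $(x,y)\notin B$, there are only two possibilities.

- If $\mathcal E_x=\mathbf 1^\perp$, then $f(x)$ and $f_0(x)$ agree up to a constant shift.
- If $\mathcal E_x=\mathcal L_y$, then they have the same conditional distribution, and the learner raises the correct class.

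In both cases $\hat h$ preserves $f$.

**The mass of $B$.** Take any $n+1$ labelled examples. Let $F$ be the span of their features, with dimension $k\le d$. The sum of their subspaces $\mathcal L_{y_i}\otimes\phi(x_i)$ lies in $\mathbf 1^\perp\otimes F$, which has dimension $(K-1)k$.

Choose $k$ examples whose features form a basis of $F$. Their subspaces form a direct sum of dimension $(K-2)k$. At most $k$ further examples are therefore needed to generate the whole sum.

It follows that, for all but at most $2d$ of the examples, the example's subspace is contained in the sum of the other $n$ subspaces. By exchangeability, the last example is an exception with probability at most $2d/(n+1)$. This probability equals $\mathbb E\,P(B)$. ∎
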